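# An elementary stability proof for least-squares constrained optimal control of the Stokes equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The velocity tracking problem for the Stokes system on a bounded Lipschitz domain is considered, with a positive control cost and with the state equations imposed through an exact negative-norm least-squares functional. Bochev and Gunzburger showed that the optimality system is uniquely solvable and uniformly stable for arbitrary conforming finite element spaces, the same spaces being used for the state and the adjoint. A proof by direct substitution is given. In the least-squares inner product, the system reduces to a single equation for the velocity whose operator is the identity plus a nonnegative operator. The continuous, discrete, and penalized problems are thereby treated together, and the discretization and penalty error estimates follow. No saddle-point theory is used. Beyond elementary facts about Hilbert and Sobolev spaces, only the classical Nečas inequality is quoted.

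## 1 Introduction

Optimal control problems for incompressible flows contain two saddle-point problems, one inside the other. The inner one couples the velocity to the pressure, and the outer one couples the state to the adjoint. A mixed Galerkin discretization must therefore use a stable velocity-pressure pair.

Bochev and Gunzburger [2] removed this restriction by replacing the Stokes constraint with a least-squares principle. Their main result [2, Theorems 5.2 and 5.3] is that the new optimality system, and every conforming discretization of it, has a unique solution. Their analysis also gives stability uniform in the mesh, quasi-optimal error estimates, and a positive definite penalized system with penalty error $O(\epsilon)$. The approach is developed further in [3] and [4, Chapter 11].

The proof in [2] checks coercivity on a kernel and an inf-sup condition, and then appeals to Brezzi's theorem [5]. The shortest version known to us is the abstract lemma of Gantner and Stevenson [10, Lemma 4.2], which follows the same route, as do Führer and Karkulik [9, Theorems 5 and 10] for the heat equation. The verifications are brief, but the construction of the solution and its bound are left to Brezzi's theorem. The penalized system needs a further theorem on perturbed saddle-point problems; see [8, §7.1] for its history. Gaspoz, Kreuzer, Veeser, and Wollner [11] take another route for general linear constraints. They eliminate the control, prove an inf-sup condition using a weighted test function, and apply Babuška's theory [1].

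Here we solve the system directly. Once the state space carries the least-squares inner product, each of the three equations is an explicit formula for one unknown. The velocity gives the adjoint, the adjoint gives the control, and these two give the state. Requiring this state to have the velocity we started from is a symmetric positive definite problem in $L^2$. The argument needs no kernel, inf-sup condition, special test function, or perturbation theorem.

The ingredients are classical. The substitution is the one behind the Sherman–Morrison–Woodbury formula [13], and it is known in data assimilation as the dual, or observation-space, formulation [7]. The use of the least-squares form as an inner product is standard [4], and the passage from stability to error estimates is the usual Céa–Babuška argument [1]. Our contribution is the observation that together they prove the theorem of [2], including its penalized form, without saddle-point theory.

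The substitution is carried out in Hilbert spaces in §2, and the Stokes problem is placed in that setting in §3. In §4, we recover as a by-product the theorem of [2] on direct penalization. The main theorem is deduced in §5, which does not depend on §4.

## 2 Optimality systems in Hilbert spaces

Let $S$, $\Theta$, and $H$ be real Hilbert spaces, and let $[\cdot,\cdot]$ denote the inner product of $S$. We are given linear operators $R:S\to H$, $E:\Theta\to S$, and $D:S\to S$ and numbers $M$, $\delta$, and $\epsilon$ such that

$$
\|R\|,\ \|E\|,\ \|D\|\le M,\qquad D=D^*\ge 0,\qquad \delta>0,\qquad 0\le\epsilon\le 1. \tag{2.1}
$$

Stars denote Hilbert space adjoints. On the product Hilbert space $X=S\times\Theta\times S$, define

$$
A_\epsilon=\begin{pmatrix} R^*R&0&I\\ 0&\delta I&-E^*\\ I&-E&-\epsilon D\end{pmatrix}. \tag{2.2}
$$

In this section, $C$ denotes constants that depend only on $M$ and $\delta$.

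### 2.1 Solution via substitution

**Proposition 2.1** *Under the assumptions (2.1), $A_\epsilon$ is invertible and $\|A_\epsilon^{-1}\|\le C$.*

*Proof:* Introduce the additional unknown $u\in H$. The equation $A_\epsilon\{\phi,\theta,\lambda\}=\{f,k,g\}$ is equivalent to

$$
\lambda=f-R^*u,\qquad \theta=\delta^{-1}(k+E^*\lambda),\qquad \phi=g+E\theta+\epsilon D\lambda \tag{2.3}
$$

together with $u=R\phi$. Set $N=\delta^{-1}EE^*+\epsilon D$. On inserting (2.3), the condition $u=R\phi$ becomes

$$
(I+RNR^*)\,u=R\,(g+\delta^{-1}Ek+Nf). \tag{2.4}
$$

Since $N=N^*\ge0$, the form $((I+RNR^*)\,\cdot\,,\cdot)_H$ is an equivalent inner product on $H$ that dominates the original one. By the Riesz representation theorem, (2.4) has exactly one solution $u$, and $\|u\|_H$ is at most the norm of the right-hand side. The formulas (2.3) then determine and bound $\lambda$, $\theta$, and $\phi$ in turn. $\square$

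**Remark 2.2** It is more customary to reduce an optimality system to an equation for the control; see [14] and, for a stability proof of that kind, [6]. When $\epsilon>0$, however, the last formula in (2.3) contains $\lambda$, so that reduction requires a second inversion. Reducing to $u$ requires only one for every $\epsilon$.

### 2.2 Approximation and penalty errors

Choose closed subspaces $S^h\subset S$ and $\Theta^h\subset\Theta$, and let $X^h=S^h\times\Theta^h\times S^h$. Let $\pi$ and $\Pi$ be the orthogonal projections onto $S^h$ and $X^h$. For $F\in X$, the Galerkin problem is to find $x^h_\epsilon\in X^h$ such that

$$
A^h_\epsilon x^h_\epsilon=\Pi F,\qquad\text{where}\quad A^h_\epsilon=\Pi A_\epsilon|_{X^h}. \tag{2.5}
$$

**Proposition 2.3** *Under the assumptions (2.1), $A^h_\epsilon$ is invertible and $\|(A^h_\epsilon)^{-1}\|\le C$. Moreover, with $x=A_0^{-1}F$,*

$$
\|x-x^h_\epsilon\|_X\le C\Big(\inf_{y\in X^h}\|x-y\|_X+\epsilon\|F\|_X\Big),\qquad \|x^h_0-x^h_\epsilon\|_X\le C\epsilon\|F\|_X. \tag{2.6}
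$$

*Proof:* The operator $A^h_\epsilon$ is again of the form (2.2), with

$$
R^h=R|_{S^h},\qquad E^h=\pi E|_{\Theta^h},\qquad D^h=\pi D|_{S^h}.
$$

These operators satisfy (2.1) with the same $M$, so Proposition 2.1 gives the first assertion. Next,

$$
A^h_\epsilon(x^h_\epsilon-\Pi x)=\Pi A_\epsilon(x-\Pi x)+\Pi(A_0-A_\epsilon)x .
$$

We have $\|A_\epsilon\|\le C$, $\|A_0-A_\epsilon\|\le M\epsilon$, and $\|x\|_X\le C\|F\|_X$. Applying $(A^h_\epsilon)^{-1}$ and the triangle inequality gives the first estimate in (2.6). The second is the first with $X^h$ in the role of $X$. $\square$

## 3 The velocity tracking problem and the least-squares inner product

Let $\Omega\subset\mathbb R^s$, $s=2$ or $3$, be a bounded, connected, open set, and let $L_0^2(\Omega)$ be the space of square integrable functions with mean zero. The subscripts $0$ and $1$ refer to $L^2$ and $H^1$. The norm $\|\cdot\|_{-1}$ on $[H^{-1}(\Omega)]^s$ is dual to $\|\nabla\cdot\|_0$, by which we mean the norm $\mathbf u\mapsto\|\nabla\mathbf u\|_0$ on $[H_0^1(\Omega)]^s$. Its inner product is $(\mathbf f,\mathbf g)_{-1}=\langle\mathbf f,(-\Delta)^{-1}\mathbf g\rangle$.

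We assume that $\Omega$ satisfies the *Nečas inequality*

$$
\|p\|_0\le c_\Omega\|\nabla p\|_{-1}\qquad\forall p\in L^2_0(\Omega). \tag{3.1}
$$

This holds on every bounded Lipschitz domain; see [12, Chapter I, §2]. It adds no hypothesis to [2], since it is the case $\mathbf u=\mathbf 0$ of the estimate quoted there as (3.8). From now on, $C$ denotes constants that depend only on $\Omega$ and $\delta$.

Let

$$
S=[H^1_0(\Omega)]^s\times L^2_0(\Omega),\qquad \Theta=H=[L^2(\Omega)]^s,\qquad Y=[H^{-1}(\Omega)]^s\times L^2_0(\Omega).
$$

For $\phi=\{\mathbf u,p\}\in S$, set $|\phi|^2=\|\nabla\mathbf u\|_0^2+\|p\|_0^2$, so that $Y$ is the dual of $(S,|\cdot|)$. Define the bounded operator $L:S\to Y$ by

$$
L\phi=\{-\Delta\mathbf u+\nabla p,\ -\nabla\cdot\mathbf u\}.
$$

Given $\widehat{\mathbf u}\in[L^2(\Omega)]^s$ and $\delta>0$, the *velocity tracking problem* is to minimize, over $S\times\Theta$,

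$$
\mathcal J(\phi,\boldsymbol\theta)=\frac12\|\mathbf u-\widehat{\mathbf u}\|_0^2+\frac\delta2\|\boldsymbol\theta\|_0^2\qquad\text{subject to}\quad L\phi=\{\boldsymbol\theta,0\}. \tag{3.2}
$$

The least-squares functional for the constraint and the associated bilinear form are

$$
\mathcal K(\phi,\boldsymbol\theta)=\frac12\|L\phi-\{\boldsymbol\theta,0\}\|_Y^2,\qquad [\phi,\psi]=(L\phi,L\psi)_Y .
$$

We write $\|\phi\|_S=[\phi,\phi]^{1/2}$. The next fact is standard, and we include its proof.

**Proposition 3.1** *If (3.1) holds, then $\|\cdot\|_S$ and $|\cdot|$ are equivalent norms on $S$.*

*Proof:* Boundedness of $L$ gives $\|\phi\|_S\le C|\phi|$. Conversely,

$$
\|\nabla\mathbf u\|_0^2=\langle L\phi,\{\mathbf u,-p\}\rangle\le\|\phi\|_S\,|\phi|. \tag{3.3}
$$

Since $\|\Delta\mathbf u\|_{-1}=\|\nabla\mathbf u\|_0$, (3.1) gives $\|p\|_0\le c_\Omega(\|\phi\|_S+\|\nabla\mathbf u\|_0)$. Hence

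$$
|\phi|^2\le C\big(\|\phi\|_S^2+\|\nabla\mathbf u\|_0^2\big)\le C\|\phi\|_S\,|\phi|.\qquad\square
$$

Thus $S$ is a Hilbert space with the inner product $[\cdot,\cdot]$, and all adjoints and projections are taken with respect to it. Define $R$ and, by the Riesz theorem, $E$ through

$$
R\{\mathbf u,p\}=\mathbf u,\qquad [E\boldsymbol\theta,\psi]=(\{\boldsymbol\theta,0\},L\psi)_Y\quad\forall\psi\in S. \tag{3.4}
$$

By Proposition 3.1 and the Poincaré inequality, their norms are bounded in terms of $\Omega$ alone. The datum of the tracking problem is

$$
F=\{R^*\widehat{\mathbf u},\mathbf 0,0\},\qquad\text{for which}\quad\|F\|_X\le C\|\widehat{\mathbf u}\|_{-1}. \tag{3.5}
$$

The two methods of [2] correspond to two choices of $D$.

## 4 The least-squares functional as a penalty

The choice $D=I$ yields [2, Theorem 4.2].

**Theorem 4.1** *Let (3.1) hold, $\delta>0$, and $0<\epsilon\le1$. Then (3.2) has a unique solution $\{\mathbf u_0,p_0,\boldsymbol\theta_0\}$, the functional $\mathcal J+\epsilon^{-1}\mathcal K$ has a unique minimizer $\{\mathbf u_\epsilon,p_\epsilon,\boldsymbol\theta_\epsilon\}$ in $S\times\Theta$, and*

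$$
\|\mathbf u_0-\mathbf u_\epsilon\|_1+\|p_0-p_\epsilon\|_0+\|\boldsymbol\theta_0-\boldsymbol\theta_\epsilon\|_0\le C\epsilon\|\widehat{\mathbf u}\|_{-1}.
$$

*Proof:* By Proposition 3.1, $L$ is injective and has closed range. Since $\langle L\phi,\psi\rangle=\langle L\psi,\phi\rangle$, its range is also dense, so $L$ is onto. Hence (3.4) gives $LE\boldsymbol\theta=\{\boldsymbol\theta,0\}$. The constraint in (3.2) therefore reads $\phi=E\boldsymbol\theta$, and $\mathcal K=\frac12\|\phi-E\boldsymbol\theta\|_S^2$.

Take $D=I$ and, for $0\le\epsilon\le1$, let $\{\phi_\epsilon,\boldsymbol\theta_\epsilon,\lambda_\epsilon\}=A_\epsilon^{-1}F$. For any $\psi\in S$ and $\boldsymbol\sigma\in\Theta$, the first two rows of the system give

$$
\mathcal J(\phi_\epsilon+\psi,\boldsymbol\theta_\epsilon+\boldsymbol\sigma)-\mathcal J(\phi_\epsilon,\boldsymbol\theta_\epsilon)=-[\lambda_\epsilon,\psi-E\boldsymbol\sigma]+\frac12\|R\psi\|_0^2+\frac\delta2\|\boldsymbol\sigma\|_0^2 .
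$$

The third row is $\phi_\epsilon-E\boldsymbol\theta_\epsilon=\epsilon\lambda_\epsilon$. If $\epsilon=0$, the constraint holds and the admissible increments are those with $\psi=E\boldsymbol\sigma$. If $\epsilon>0$, the increment of $\epsilon^{-1}\mathcal K$ is

$$
[\lambda_\epsilon,\psi-E\boldsymbol\sigma]+\frac1{2\epsilon}\|\psi-E\boldsymbol\sigma\|_S^2 .
$$

In both cases, the functional being minimized strictly increases unless $\boldsymbol\sigma=\mathbf 0$ and $\psi=0$. So $\{\phi_\epsilon,\boldsymbol\theta_\epsilon\}$ is the unique minimizer. The estimate is (2.6) with $X^h=X$. $\square$

**Remark 4.2** The same estimate holds for $\|\lambda_0-\lambda_\epsilon\|_S$. The pair of multipliers in [2, (4.5)] is the image of $L\lambda_\epsilon$ under the isometry $\{\mathbf f,g\}\mapsto\{(-\Delta)^{-1}\mathbf f,-g\}$ from $Y$ to $(S,|\cdot|)$. It therefore also converges at the rate $O(\epsilon)$.

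## 5 The least-squares functional as a constraint

Now $\mathcal J$ is minimized subject to the condition that $\phi$ minimize $\mathcal K(\cdot,\boldsymbol\theta)$. Choose closed subspaces $W^h\subset[H^1_0(\Omega)]^s$, $P^h\subset L^2_0(\Omega)$, and $\Theta^h\subset[L^2(\Omega)]^s$. They may be finite element spaces or the whole spaces. Put $S^h=W^h\times P^h$ and $X^h=S^h\times\Theta^h\times S^h$.

The optimality system, regularized by the parameter $\epsilon$, is to find $x^h_\epsilon=\{\mathbf u,p;\boldsymbol\theta;\mathbf v,q\}\in X^h$ such that

$$
\left\{\begin{aligned}
(\mathbf u,\mathbf z)_0+(-\Delta\mathbf v+\nabla q,-\Delta\mathbf z+\nabla r)_{-1}+(\nabla\cdot\mathbf v,\nabla\cdot\mathbf z)_0&=(\widehat{\mathbf u},\mathbf z)_0\\
\delta(\boldsymbol\theta,\boldsymbol\sigma)_0-(-\Delta\mathbf v+\nabla q,\boldsymbol\sigma)_{-1}&=0\\
(-\Delta\mathbf u+\nabla p-\boldsymbol\theta,-\Delta\mathbf w+\nabla t)_{-1}+(\nabla\cdot\mathbf u,\nabla\cdot\mathbf w)_0-\epsilon\,d(\{\mathbf v,q\},\{\mathbf w,t\})&=0
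\end{aligned}\right. \tag{5.1}
$$

for all $\{\mathbf z,r;\boldsymbol\sigma;\mathbf w,t\}\in X^h$, where

$$
d(\{\mathbf v,q\},\{\mathbf w,t\})=(\nabla\mathbf v,\nabla\mathbf w)_0+(q,t)_0 .
$$

For $\epsilon=0$, this is the system (5.8) of [2] or, on the whole spaces, (5.7). For $\epsilon>0$, it is the system (5.11) of [2].¹ We measure solutions in the norm

$$
|||\{\mathbf u,p;\boldsymbol\theta;\mathbf v,q\}|||=\|\mathbf u\|_1+\|p\|_0+\|\boldsymbol\theta\|_0+\|\mathbf v\|_1+\|q\|_0 .
$$

**Theorem 5.1** *Let (3.1) hold, $\delta>0$, and $0\le\epsilon\le1$. For every choice of the closed subspaces $W^h$, $P^h$, and $\Theta^h$, the system (5.1) has a unique solution, and $|||x^h_\epsilon|||\le C\|\widehat{\mathbf u}\|_{-1}$. More generally, it is uniquely solvable with arbitrary bounded linear functionals as right-hand sides, and the solution is bounded by $C$ times the sum of their dual norms. If $x$ denotes the solution on the whole spaces with $\epsilon=0$, then*

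$$
|||x-x^h_\epsilon|||\le C\Big(\inf_{y\in X^h}|||x-y|||+\epsilon\|\widehat{\mathbf u}\|_{-1}\Big),\qquad |||x^h_0-x^h_\epsilon|||\le C\epsilon\|\widehat{\mathbf u}\|_{-1}.
$$

*The constant $C$ depends only on $\Omega$ and $\delta$.*

*Proof:* Define $D$ by $[D\lambda,\mu]=d(\lambda,\mu)$ for $\lambda,\mu\in S$. By Proposition 3.1, (2.1) holds with $M$ depending only on $\Omega$, and $|||\cdot|||$ is equivalent to $\|\cdot\|_X$. Write $\phi=\{\mathbf u,p\}$, $\lambda=\{\mathbf v,q\}$, $\psi=\{\mathbf z,r\}$, and $\mu=\{\mathbf w,t\}$. By (3.4), the left-hand sides of (5.1) are

$$
[R^*R\phi+\lambda,\psi],\qquad(\delta\boldsymbol\theta-E^*\lambda,\boldsymbol\sigma)_0,\qquad[\phi-E\boldsymbol\theta-\epsilon D\lambda,\mu].
$$

So (5.1) is (2.5) with the datum (3.5). For general right-hand sides, take $F$ to be their Riesz representative in $X^h$. All assertions now follow from Proposition 2.3. $\square$

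For $\epsilon>0$, the adjoint can be eliminated from (5.1), which gives the system (5.12) of [2]. Its uniform positivity can be read off from the last formula in (2.3).

**Corollary 5.2** *Under the hypotheses of Theorem 5.1, let $\epsilon>0$. The bilinear form on $S^h\times\Theta^h$ obtained by eliminating $\{\mathbf v,q\}$ from (5.1) is symmetric and coercive, with a coercivity constant depending only on $\Omega$ and $\delta$.*

*Proof:* Since $d(\lambda,\lambda)=|\lambda|^2$, the operator $D^h$ is invertible. Elimination of $\lambda=\epsilon^{-1}(D^h)^{-1}(\phi-E^h\boldsymbol\theta)$ gives the symmetric form

$$
(\mathbf u,\mathbf z)_0+\delta(\boldsymbol\theta,\boldsymbol\sigma)_0+\epsilon^{-1}\big[(D^h)^{-1}(\phi-E^h\boldsymbol\theta),\ \psi-E^h\boldsymbol\sigma\big].
$$

Its value at $\{\psi,\boldsymbol\sigma\}=\{\phi,\boldsymbol\theta\}$ is $Q=\|\mathbf u\|_0^2+\delta\|\boldsymbol\theta\|_0^2+\epsilon|\lambda|^2$. Since $\phi=E^h\boldsymbol\theta+\epsilon D^h\lambda$ and $\epsilon^2\le\epsilon$, we obtain $|\phi|^2+\|\boldsymbol\theta\|_0^2\le CQ$. $\square$

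**Remark 5.3** For finite-dimensional subspaces, unique solvability, which is the assertion of [2, Theorem 5.3], does not even need (3.1). Indeed, if $L\phi=0$, then (3.3) gives $\mathbf u=\mathbf 0$, whence $\nabla p=\mathbf 0$ and $p=0$. Thus $[\cdot,\cdot]$ is an inner product on $S^h$. One may then define $R$, $E$, and $D$ directly on the subspaces and apply Proposition 2.1. The Nečas inequality serves only to compare the least-squares norm with the Sobolev norms.

**Remark 5.4** As in the theorems of [2], the inner product $(\cdot,\cdot)_{-1}$ in (5.1) is the exact one, and the state and the adjoint are sought in the same subspace. The latter choice is what preserves the two identity blocks of (2.2) under discretization. The computable substitutes for the negative norm discussed in [2, §6] are not analyzed here.

¹ Numbering refers to the preprint version of [2]. We retain the factor $\delta$ that comes from the Lagrangian (5.6) there; the control equation as displayed in (5.7) and (5.8) is the case $\delta=1$. We read $\mathbf f^h$ in (5.8) as $\boldsymbol\theta^h$ and take discrete pressures to have mean zero, as in the proof of Theorem 5.3 there.
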